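# Rectangular tiling and adaptive image compression in linear time

Claude

*Autonomous unpublished manuscript*

**Index Terms:** *Image Compression, Sequential Probability Assignment, Universal Source Coding, Specialist Model, Rectangular Tiling, Redundancy*

**Abstract**

We study sequential coding of an $n\times n$ image against the class of $k$-rectangular tilings, in which each tile is coded with one of $N$ given probability models. Lee's best tiling algorithm has redundancy $k\log(Nn^4/k)+O(k)$ and uses $O(Nn^3)$ operations. We give an algorithm that uses $O(Nn^2)$ operations and has redundancy of the same order, $O(k\log Nn)$, with no restriction on the tiles. A second algorithm uses $Nn^2(\log Nn)^{O(1)}$ operations and has redundancy at most $k\log N+3k\log\min\{n,n^2/k\}+O(k)$. In the worst case over $N\ge2$ models and their alphabets, this is of optimal order for every $5\le k\le n^2$. The regret of the second algorithm on any single rectangle is at most $\log N+3\log n+O(1)$, which cannot be lowered by more than $O(\log\log Nn)$ if the models may be adaptive. Both algorithms are deterministic, scan in raster order and do not know $k$. Operations are counted in exact real arithmetic for an alphabet of fixed size.

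## 1 Introduction

Suppose that $N$ probability models are available for the coefficients of an $n\times n$ image, and that different models suit different parts of it. A $k$-rectangular tiling divides the image into $k$ rectangles and assigns a model to each. We want to code the image in one pass, almost as compactly as the best tiling chosen in hindsight, and at low computational cost.

Lee [11] introduced this comparison class. His algorithm applies the specialist method of Freund, Schapire, Singer and Warmuth [6] to all pairs of a rectangle and a model. It uses $O(Nn^3)$ operations and has redundancy
$$k\log(Nn^4/k)+O(k).\tag{1}$$
In [11] this bound is written as $O(k\log(Nn/k))$. The two expressions have the same order when $k\le n^{1-\varepsilon}$ for fixed $\varepsilon>0$. The shorter one cannot hold for every $k$ (see Section 5), so we compare with (1), which has order $k\log Nn$ throughout $1\le k\le n^2$.

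Our main result, Theorem 5, reduces the number of operations to $O(Nn^2)$, with redundancy at most
$$k\left(\log N+6\log n+O((\log\log Nn)^2)\right).\tag{2}$$
Up to a constant factor, this is the cost of evaluating each model once at each pixel. Our second result, Theorem 8, spends an extra polylogarithmic factor and has redundancy at most
$$k\log N+3k\log\min\{n,n^2/k\}+O(k).\tag{3}$$
Apart from the $O(k)$ terms, (3) is never larger than (1). Both results hold for every image, use the raster scan of [11], and allow adaptive models. As in [11], we count real arithmetic operations and treat the alphabet size as a constant.

Earlier fast methods restrict the regions. Lee obtains $O(Nn^2\log n)$ operations for tiles whose widths are powers of two. Cutting general tiles into such pieces multiplies the redundancy bound by $\log n$. Chatterjee and Goswami [3] aggregate specialists on dyadic rectangles in near-linear time, for squared loss and any scanning order. There a general rectangle is cut into $O(\log^2n)$ pieces, each of which is charged separately. Nakahara and Matsushima [12] compute a Bayes code for quadtrees, and Huang, Pollak, Do and Bouman [10] optimize over recursive tilings when the whole image is known. In one dimension, related trade-offs between time and regret appear in [5, 7, 8, 13].

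The literature on range queries suggests a better way to cut. There is a family of $O(n\log n)$ intervals such that every interval is a disjoint union of at most two members. Using it for the column ranges of the specialists gives redundancy $O(k\log Nn)$ with $O(Nn^2\log n)$ operations. This approach cannot reach linear time, because a fixed family of size $O(n)$ needs an unbounded, inverse-Ackermann number of pieces [1, 14]. We use these known decompositions for wide rectangles. For narrow rectangles we construct a family that depends on the data and has linear size at every moment.

The second algorithm rests on a different observation. A coder can ensure that every rectangle on which it has nonnegative regret contains only polylogarithmically many dyadic rectangles on which its code length differs noticeably from the model's. The weights of all relevant specialists can then be stored approximately in near-linear space.

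Section 2 sets up the problem and two computational tools. Sections 3 and 4 give the two algorithms, and Section 5 gives the lower bounds.

## 2 Preliminaries

### 2.1 Models and Redundancy

Logarithms are natural unless a base is shown, and code lengths are ideal. Pixels $z=(y,x)$ are visited row by row, from left to right. We write $(s,t]\times I$ for the rectangle with rows $s+1,\dots,t$ and column interval $I$.

Before the symbol $\xi_z$ is revealed, model $j$ supplies a distribution $P^j_z$, which may depend on $z$ and on earlier symbols. The algorithm then supplies $P_z$. We assume that each symbol that occurs has positive probability under some model, since otherwise every tiling has infinite code length. The *regret* on a rectangle $T$ against model $j$ is
$$\rho_j(T)=\sum_{z\in T}\log\frac{P^j_z(\xi_z)}{P_z(\xi_z)}.$$
The *redundancy* is the maximum of $\sum_i\rho_{j_i}(T_i)$ over tilings $T_1,\dots,T_k$ and models $j_1,\dots,j_k$.

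Arithmetic operations, comparisons, logarithms, exponentials and reading one prediction each have unit cost. The alphabet size enters only the cost of forming $P_z$, and does not affect the regret bounds.

Our theorems are stated for $n\ge4$. In Sections 2–4 we may assume that $n=2^h$ with $h\ge4$, after padding the image with pixels that all models predict with certainty. This changes only constants. A *dyadic interval* has the form $(i2^\ell,(i+1)2^\ell]$, and a *$\beta$-block* is a dyadic interval of length $\beta$. A *dyadic rectangle* is a product of two dyadic intervals.

### 2.2 Specialists as Bets

We use the weight-conservation argument behind specialist algorithms [4, 6], phrased in terms of betting. A *strategy* sees positive numbers $R_z$ in raster order. Before seeing $R_z$ it names a *stake* $\sigma_z\ge0$, and its capital then changes by $\sigma_z(R_z-1)$. The capital must stay nonnegative on every input. Strategies can be added, and we often divide the capital into *accounts* and idle *cash*. For a set $T$ of pixels, put
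$$R(T)=\prod_{z\in T}R_z,\qquad r(T)=\log R(T).$$
In these products, pixels not yet seen count as $R_z=1$.

Given a strategy with initial capital at most $3$, we obtain a coder as follows. Let $\bar P_z=N^{-1}\sum_jP_z^j$ and $\tilde P^j_z=(1-n^{-2})P^j_z+n^{-2}\bar P_z$. Run one copy of the strategy for each model. At pixel $z$:

1. Predict $P_z=\sum_j\sigma^j_z\tilde P^j_z\big/\sum_j\sigma^j_z$, using equal weights if all stakes vanish.
2. Observe $\xi_z$.
3. Give copy $j$ the number $R^j_z=\tilde P^j_z(\xi_z)/P_z(\xi_z)$.

Throughout the paper, $L=\log(3Nn^4)$.

**Lemma 1** *The total capital of the $N$ copies never exceeds $3N$. Moreover, $\log R_z^j\ge-L$ and $\rho_j(T)\le r^j(T)+2|T|/n^2$.*

**Proof.** Step 1 gives $\sum_j\sigma_z^j(R_z^j-1)=0$, so the total capital is constant. Since $\tilde P^j_z\ge n^{-2}\bar P_z$ and $P_z\le N\bar P_z$, we have $R_z^j\ge1/(Nn^2)$. The last claim follows from $\tilde P_z^j\ge(1-n^{-2})P_z^j$. □

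In particular, no account ever exceeds $3N$. From now on we usually consider one copy and omit $j$.

### 2.3 Computing the Stakes

An *ordered circuit* in variables $Z_1,\dots,Z_n$ is an acyclic circuit with two kinds of gates. A sum gate computes $c_0+\sum_ic_ig_i$ with nonnegative coefficients. A product gate computes $gg'$, where every variable below $g$ has a smaller index than every variable below $g'$. The *size* counts gates and wires. The output is affine in each variable and has nonnegative coefficients.

The next lemma is reverse-mode differentiation [2], scheduled to run online.

**Lemma 2** *Let $F$ be computed by an ordered circuit of size $S$. Suppose that a strategy has capital $F(1,\dots,1)$ at the start of a row with entries $R_1,\dots,R_n$. With $O(S+n)$ operations in total, it can choose its stakes so that its capital after pixel $x$ is $F(R_1,\dots,R_x,1,\dots,1)$.*

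**Proof.** The required stake is $\partial F/\partial Z_x$ at $(R_1,\dots,R_{x-1},1,\dots,1)$. Label each input wire of a sum gate by its coefficient. At a product gate $gg'$, label the wire to $g$ by $g'(1,\dots,1)$, and the wire to $g'$ by $g(R_1,\dots,R_n)$. Let $d(g)$ be the sum, over paths from the output to $g$, of the products of the labels. By the chain rule and the ordering condition, the stake is $d(Z_x)$.

First evaluate all gates at $(1,\dots,1)$, and bucket them by their first and last variables. Before pixel $x$, compute $d(g)$ from the top down for the gates whose first variable is $Z_x$. The parents of such a gate have first variable no later than $Z_x$, and the labels on the wires from its parents involve only earlier pixels. After pixel $x$, compute from the bottom up the final values of the gates whose last variable is $Z_x$. Each wire is used a bounded number of times. □

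## 3 Tiling in Linear Time

Let $B_1$ be the least power of two that is at least $\log_2n$, and let $B$ be the least power of two that is at least $\log_2B_1$. Then $2\le B<B_1<n$ and $B=O(\log\log n)$. A column interval is *narrow* if it lies in one $B$-block, and *wide* otherwise. We add three strategies, each with initial capital at most one: for single columns, for wide intervals and for narrow intervals.

### 3.1 Single Columns and Wide Rectangles

For a nonempty column interval $J$, define
$$U_J=\frac1n\sum_{s=0}^{n-1}R((s,n]\times J),$$
and put $U_\emptyset=1$. Initially $U_J=1$. At the end of row $t$, we have $U_J\ge R((s,t]\times J)/n$ for every $s<t$. As a function of the entries of row $y$,
$$U_J=\frac{n-y}{n}+\kappa_J\prod_{x\in J}Z_x.$$
Here $\kappa_J=1/n$ in the first row, and $\kappa_J$ is replaced by $\kappa_JR(\{y\}\times J)+1/n$ after row $y$.

The first strategy has capital $n^{-1}\sum_xU_{\{x\}}$ and needs $O(n)$ operations per row. By Lemma 1 it guarantees
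$$r((s,t]\times\{x\})\le L\qquad\text{for all }s,t,x.\tag{4}$$

The second strategy uses two levels of the range decomposition of [1, 14]. Let $(\beta,\beta')$ be either $(B_1,n)$ or $(B,B_1)$. For a dyadic interval $v$ with $\beta<|v|\le\beta'$, write $v^-$ and $v^+$ for its halves. For a $\beta$-block $u\subset v$, let $C(u,v)$ be the possibly empty set of columns between $u$ and the midline of $v$. Let $S_u$ be the sum of $U_J$ over the nonempty suffixes $J$ of $u$, and let $S'_u$ be the corresponding sum over prefixes. The capital is
$$\frac1{n^2}\sum_{(\beta,\beta')}\sum_v\Big(\sum_{u\subset v^-}S_uU_{C(u,v)}\Big)\Big(\sum_{u\subset v^+}U_{C(u,v)}S'_u\Big).\tag{5}$$

The endpoints of a wide interval $I$ lie in different $\beta$-blocks of one $\beta'$-block for exactly one of the two pairs. Take $v$ to be the smallest dyadic interval containing $I$. We see that the expansion of (5) has exactly one term for each wide $I$. This term is $n^{-2}$ times a product of at most four factors $U_J$, whose intervals partition $I$. The initial capital is therefore at most one. For $T=(s,t]\times I$, the capital at the end of row $t$ is at least $R(T)/n^6$. Hence
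$$r(T)\le\log(3N)+6\log n\qquad\text{if }I\text{ is wide}.\tag{6}$$

For each pair $(\beta,\beta')$ there are $O(n)$ prefixes and suffixes, and there are $(n/\beta)\log_2(\beta'/\beta)\le n$ pairs $(u,v)$. Each product $\prod_{x\in J}Z_x$ that we need is obtained from a shorter one by attaching one column or one block. Thus (5) has an ordered circuit of size $O(n)$, and Lemma 2 gives $O(n)$ operations per row.

### 3.2 Tracking a Column

Splitting a narrow rectangle into columns would charge $\log n$ for the top row of each column. We will pay for the top row once, and let a cheap local rule decide which columns to bet on.

Set
$$H=B^3,\qquad D=HL,\qquad\epsilon=\frac1{5D}.$$
For each column $x$, keep a number $\pi_{y,x}\in[\epsilon,1-\epsilon]$, initially $1/2$, and put
$$m_{y,x}=1-\pi_{y,x}+\pi_{y,x}R_{(y,x)}.$$
The next value $\pi_{y+1,x}$ is the point of $[\epsilon,1-\epsilon]$ closest to $\pi_{y,x}R_{(y,x)}/m_{y,x}$. This is the projection update of Herbster and Warmuth [9], and we include its short analysis. Write $r_x(s,t]=r((s,t]\times\{x\})$.

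**Lemma 3** *For all $s\le t$ and $\lambda\in[\epsilon,1-\epsilon]$,*
$$\sum_{y=s+1}^t\log m_{y,x}\ge\lambda\,r_x(s,t]-\log(1/\epsilon).$$

**Proof.** Omit $x$, and let $\mathrm{RE}$ be the relative entropy between Bernoulli distributions. With $\pi'=\pi_yR_y/m_y$, direct calculation gives
$$\mathrm{RE}(\lambda\|\pi_y)-\mathrm{RE}(\lambda\|\pi')=\lambda\log R_y-\log m_y.$$
Projection moves $\pi'$ towards $\lambda$ without passing it, so $\mathrm{RE}(\lambda\|\pi_{y+1})\le\mathrm{RE}(\lambda\|\pi')$. Sum over $y$ and use $0\le\mathrm{RE}(\lambda\|\pi_y)\le\log(1/\epsilon)$. □

Taking $\lambda=1-\epsilon$ shows that the rule nearly follows a profitable column. Taking $\lambda=\epsilon$ shows that it loses little on any column with $r_x(s,t]\ge-5D$. It remains to drop the other columns in time.

### 3.3 Narrow Rectangles

The row boundaries $0,H,2H,\dots$ smaller than $n$ are called *checkpoints*. At a checkpoint $c>0$, column $x$ receives a *mark* if $r_x(c',c]<-D$, where $c'$ is its previous mark, or $0$ if there is none. For checkpoints $s_0\le c$, a column is *live for $s_0$ at $c$* if it has at most one mark in $(s_0,c]$.

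The third strategy has an account $(s_0,I)$ for each checkpoint $s_0$ and each narrow interval $I$. Each starts with $n^{-2}$. There are at most $(n/B)^2B(B+1)/2\le n^2$ accounts.

Account $(s_0,I)$ is idle through row $s_0$. In a later row $y$, let $c$ be the last checkpoint with $c<y$. Let $J$ be the maximal interval that contains $I$, lies in the $B$-block of $I$, and consists of columns live for $s_0$ at $c$. If some column of $I$ is not live, let $J$ be empty. The account bets so that its balance is multiplied by $\prod_{x\in J}m_{y,x}$. Its interval $J$ can only shrink as $y$ increases.

**Lemma 4** *This strategy needs $O(n^2)$ operations. If $T=(s,t]\times I$ with $I$ narrow, then*
$$r(T)\le\log(3N)+2\log n+B\,(1+2\log5D).\tag{7}$$

**Proof.** We may assume that $r(T)\ge0$. Let $s_0$ be the last checkpoint with $s_0\le s$, and follow account $(s_0,I)$ to the end of row $t$.

*The columns of $I$ stay live.* Suppose that $x\in I$ has consecutive marks $c'<c''$ in $(s_0,t]$. Then $c'>s$, so $T$ contains the column segment $(c',c'']\times\{x\}$, on which $r<-D$. The rest of $T$ consists of at most $B+1$ column segments. By (4), $r(T)<-D+(B+1)L\le0$, a contradiction.

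*The contribution of a column $x\in I$.* By Lemma 1, $r_x(s_0,s]\ge-HL=-D$. Apply Lemma 3 on $(s_0,s]$ with $\lambda=\epsilon$, and on $(s,t]$ with $\lambda=1-\epsilon$. Together with (4), this gives
$$\sum_{y=s_0+1}^t\log m_{y,x}\ge r_x(s,t]-\epsilon(D+L)-2\log5D\ge r_x(s,t]-1-2\log5D.$$

*The contribution of another column $x$ of the block.* Up to row $t$, the account uses $x$ in a set of rows $(s_0,t_x]$. Let $c_0$ be the last mark of $x$ with $c_0\le s_0$, or $0$ if there is none. Since $x$ is used in row $t_x$, at most one mark lies strictly between $c_0$ and $t_x$.

If $c'$ is a mark or $0$, and no mark lies strictly between $c'$ and $y>c'$, then $r_x(c',y]\ge-2D$. Indeed, the sum is at least $-D$ up to the last checkpoint before $y$, and each of the at most $H$ remaining rows contributes at least $-L$. Therefore $r_x(c_0,t_x]\ge-4D$, and (4) gives $r_x(s_0,t_x]\ge-5D$. Lemma 3 with $\lambda=\epsilon$ now gives
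$$\sum_{y=s_0+1}^{t_x}\log m_{y,x}\ge-1-\log5D.$$

Adding over the $B$ columns, the balance after row $t$ is at least $n^{-2}R(T)\exp(-B(1+2\log5D))$. It is at most $3N$, which proves (7).

*The cost of a row.* Fix a $B$-block and a checkpoint $c$. The sets of live columns grow with $s_0$, so they form a chain. Every nonempty $J$ in use is a maximal run of one of these sets. Any two such intervals are therefore nested or disjoint, and there are fewer than $2B$ of them.

Let $W_J$ be the total balance of the accounts using $J$. Apart from idle money, the capital of the block, as a function of row $y$, is
$$\sum_JW_J\prod_{x\in J}(1-\pi_{y,x}+\pi_{y,x}Z_x).$$
Build the product for each $J$ from its maximal proper subintervals in the family and its remaining columns. This gives an ordered circuit of size $O(B)$. Between checkpoints we update only the numbers $\pi_{y,x}$, the column sums, the totals $W_J$, and the factor by which each $W_J$ has grown. The cost is $O(B)$ per block and row.

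*The cost of a checkpoint.* The future behaviour of an account that has started depends on $s_0$ only through the numbers $\min\{2,\text{number of marks of }x\text{ after }s_0\}$, for $x$ in the block. The last two marks of the $B$ columns divide the past values of $s_0$ into at most $2B+1$ classes on which these numbers are constant. We merge accounts with the same $I$ and the same class, which leaves $O(B^3)$ accounts per block. Applying the growth factors, merging, finding the new intervals $J$ and rebuilding the circuit take $O(B^4)$ operations.

The total cost is $O(n^2)+\lceil n/H\rceil(n/B)\,O(B^4)=O(n^2)$. □

### 3.4 The Linear-Time Bound

**Theorem 5** *For all $n\ge4$ and $N\ge1$, there is a deterministic sequential probability assignment in raster order that uses $O(Nn^2)$ operations and satisfies*
$$\rho_j(T)\le\log N+6\log n+O((\log\log Nn)^2)$$
*for every image, every rectangle $T$ and every model $j$. Its redundancy against $k$-rectangular tilings is at most (2), and hence $O(k\log Nn)$, for all $k$ simultaneously.*

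**Proof.** Use the sum of the three strategies in the coder of Section 2.2. Each of the $N$ copies needs $O(n^2)$ operations. Every rectangle satisfies (6) or (7), and $B(1+2\log5D)=O((\log\log Nn)^2)$. Lemma 1 converts these bounds into the bound on $\rho_j(T)$. Summing over the tiles gives (2). □

## 4 Tiling with Smaller Redundancy

We now imitate an algorithm that keeps a separate account for every top row and every column interval. We round the balances down so that large groups of accounts can be stored together. This construction does not use the strategies of Section 3.

We use a standard fact. Every rectangle $T$ is a disjoint union of at most $4h^2$ dyadic rectangles, called its *canonical pieces*, and every dyadic rectangle contained in $T$ lies in one of them. The pieces are the products of the maximal dyadic subintervals of the two sides of $T$.

### 4.1 Loud Rectangles

Put $\delta=1/(16h^3)$. A dyadic rectangle $Q$ is *loud* if $|r(Q)|>\delta$ once all its pixels have been seen.

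The following auxiliary strategy limits the number of loud rectangles. It has an account for each dyadic rectangle $Q$ and each partition of $Q$ into dyadic rectangles $Q'$ of one common height and one common width. The balance is
$$n^{-4}\prod_{Q'}\frac{1+R(Q')}2=n^{-4}\sqrt{R(Q)}\,\prod_{Q'}\cosh\frac{r(Q')}2.\tag{8}$$
There are at most $4n^2(h+1)^2\le n^4$ accounts, so the initial capital is at most one. At a pixel of $Q'$, the account stakes the fraction $R(Q')/(1+R(Q'))$ of its balance. Each pixel involves $O(h^4)$ accounts, so the strategy needs $O(n^2h^4)$ operations.

**Lemma 6** *If $r(T)\ge0$, then $T$ contains at most $E_0=40h^2(h+1)^2L/\delta^2$ loud rectangles.*

**Proof.** By (8) and Lemma 1, every account satisfies
$$\tfrac12r(Q)+\sum_{Q'}\log\cosh(r(Q')/2)\le L.$$
Fix a dyadic height and width. For each canonical piece $Q$ of $T$, use the partition with these dimensions if they fit in $Q$, and the trivial partition otherwise. Add the inequalities over the pieces. The first terms add up to $r(T)/2\ge0$, and all other terms are nonnegative. Each loud rectangle in $T$ with the chosen dimensions contributes at least $\log\cosh(\delta/2)\ge\delta^2/10$. There are therefore at most $40h^2L/\delta^2$ of them. There are $(h+1)^2$ choices of dimensions. □

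### 4.2 Cells

Fix row boundaries $s\le c$. A column is *$(s,c)$-flagged* if it is the leftmost column of a loud rectangle whose rows lie in $(s,c]$. Divide the columns into *segments*: each flagged column is a segment, and so is each maximal run of unflagged columns.

For segments $u$ and $v$, with $u$ equal to or to the left of $v$, the *cell* $(u,v)$ is the set of intervals $[a,b]$ with $a\in u$, $b\in v$ and $a\le b$. All intervals of a cell contain the same number of flagged columns. The cell is *admissible* if this number is at most $E=E_0+h$. For $[a,b]$ in the cell $(u,v)$, define
$$\tilde r_{s,c}(a,b)=r((s,c]\times[\min u,\max v]).$$
This function is constant on each cell.

**Lemma 7**

*(a) For every interval, $|\tilde r_{s,c}(a,b)-r((s,c]\times[a,b])|\le1/(2h)$.*

*(b) If $r((s,t]\times[a,b])\ge0$ and $s\le c\le t$, then the cell of $[a,b]$ for $(s,c)$ is admissible.*

*(c) For fixed $c$, only $O(nE)$ distinct admissible cells occur as $s$ ranges over $0,\dots,c$.*

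**Proof.** (a) The two rectangles differ by strips with columns $[\min u,a)$ and $(b,\max v]$. Each strip is empty or has only unflagged columns, so none of its canonical pieces is loud. Each strip therefore has $|r|\le4h^2\delta=1/(4h)$.

(b) Consider a loud rectangle that flags a column of $[a,b]$. Either it lies in $(s,t]\times[a,b]$, or its column range contains both $b$ and $b+1$. By Lemma 6, the first kind flags at most $E_0$ columns. At most $h$ dyadic intervals contain both $b$ and $b+1$, so the second kind flags at most $h$.

(c) No two unflagged segments are adjacent, so each segment takes part in $O(E)$ admissible cells. As $s$ decreases from $c$, the flagged set grows, starting from the empty set. Add its columns one at a time. Each addition replaces one segment by at most three, and these take part in $O(E)$ admissible cells. Every other admissible cell was already an admissible cell before the addition. There are at most $n$ additions. □

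### 4.3 The Rounded Strategy

We round at geometrically spaced times, as in the interval schemes of [5, 7, 13]. Let $\ell(c)$ be the largest power of two dividing $c$, with $\ell(0)=n$. The *chain* of $s\in\{0,\dots,n-1\}$ is given by $s_0=s$ and $s_{i+1}=s_i+\ell(s_i)$. It reaches $n$ in at most $h$ steps.

For each pair $p,q\in\{1/2,1/4,\dots,1/n\}$ we run one strategy, with initial capital at most $w$. We take $w=1$ if $p=q=1/n$, and $w=pq$ otherwise. Together with the auxiliary strategy, the initial capital is at most $3$.

The strategy for $(p,q)$ has an account $(s,a,b)$ for each $0\le s<n$ and $1\le a\le b\le n$. It is idle through row $s$. After row $y\ge s$ has been processed, its balance has the form
$$\frac{wq}{n^2}(1-q)^{b-a}(1-p)^{y-s}\,G,\tag{9}$$
with $G=1$ for $y=s$. The initial balances add up to at most $w$. Each row $y>s$ is processed as follows.

1. Bet the whole balance on the pixels of $\{y\}\times[a,b]$, which multiplies $G$ by $R(\{y\}\times[a,b])$.
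2. Move the fraction $p$ of the balance to cash.
3. If $y=s_i<n$ for some $i\ge1$, reset $G$. The new value is $\exp\big(\tilde r_{s,y}(a,b)-(2i-1)/(2h)\big)$ if the cell of $[a,b]$ for $(s,y)$ is admissible, and $0$ otherwise. Move the surplus to cash.

We must check that step 3 never raises a balance. Flags accumulate as $y$ grows, so an account that has been set to zero stays at zero. For any other account, the quantity
$$\Delta=\log G-r((s,y]\times[a,b])$$
starts at $0$ and changes only in step 3. By Lemma 7(a), after the $i$th reset we have
$$-i/h\le\Delta\le-(i-1)/h.\tag{10}$$
So each reset can only lower $\Delta$, and $\Delta\ge-1$ throughout.

**Theorem 8** *For all $n\ge4$ and $N\ge1$, there is a deterministic sequential probability assignment in raster order that uses $Nn^2(\log Nn)^{O(1)}$ operations and satisfies*
$$\rho_j(T)\le\log N+3\log n+O(1)$$
*for every image, every rectangle $T$ and every model $j$. For all $1\le k\le n^2$ simultaneously, its redundancy against $k$-rectangular tilings is at most*
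$$k\log N+3k\log\min\{n,n^2/k\}+O(k).$$

**Proof.** Use the auxiliary strategy and all the rounded strategies in the coder of Section 2.2.

*One rectangle.* Let $T=(s,t]\times[a,b]$ have $r(T)\ge0$, height at most $1/p$ and width at most $1/q$. By Lemma 7(b), account $(s,a,b)$ is not set to zero before row $t$. Both $(1-p)^{t-s-1}$ and $(1-q)^{b-a}$ are at least $1/4$. By (9) and (10), its balance after step 1 of row $t$ is at least
$$\frac{wq}{16e\,n^2}R(T)\ge\frac{wq}{44\,n^2}R(T).\tag{11}$$
Taking $p=q=1/n$ and using Lemma 1 gives $R(T)\le132Nn^3$. This inequality is trivial if $r(T)<0$. It proves the regret bound, and hence the redundancy bound $k\log(Nn^3)+O(k)$.

*Many rectangles.* Now choose $1/p$ and $1/q$ as small as the height and width of $T$ allow. Then $pq\ge1/(4|T|)$. Since $w\ge pq$, (11) shows that step 2 of row $t$ moves at least
$$\frac{R(T)}{704\,n^2|T|^2}$$
to cash. Different tiles correspond to different transfers, and the total cash of all $N$ copies is at most $3N$. For a tiling $T_1,\dots,T_k$ with models $j_1,\dots,j_k$, it follows that
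$$\sum_i\frac{R^{j_i}(T_i)}{|T_i|^2}\le2112Nn^2+k\le2113Nn^2,$$
where the term $k$ covers the tiles with $r^{j_i}(T_i)<0$. Concavity of the logarithm and $\sum_i|T_i|\le n^2$ give
$$\sum_ir^{j_i}(T_i)\le k\log\frac{2113Nn^2}k+2\sum_i\log|T_i|\le k\log(2113N)+3k\log\frac{n^2}k.$$
With Lemma 1, this proves the other half of the redundancy bound.

*The stakes.* Fix a model and a pair $(p,q)$. In row $y$, group the accounts with $s<y$ by the last element $c<y$ of their chain. Then $c<y\le c+\ell(c)$. At most one such $c$ exists for each value of $\ell(c)$, so there are at most $h+1$ groups.

After row $c$ has been processed, the factor $G$ in (9) is constant on cells for each $s$ in the group, and zero on cells that are not admissible. By Lemma 7(c), the balances of the group, summed over $s$, can be written as
$$(1-q)^{b-a+1}\sum_{\Gamma}\omega_\Gamma\,\mathbf 1\{[a,b]\in\Gamma\},$$
with $O(nE)$ cells $\Gamma$ and coefficients $\omega_\Gamma\ge0$. As a function of row $y$, the capital of the group is therefore
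$$(1-p)^{y-1-c}\sum_\Gamma\omega_\Gamma\sum_{[a,b]\in\Gamma}\ \prod_{x=a}^b\gamma_xZ_x,\qquad\gamma_x=(1-q)R((c,y-1]\times\{x\}).\tag{12}$$

For a column interval, consider the product of the terms $\gamma_xZ_x$ over the whole interval, and the sums of such products over its nonempty prefixes, suffixes and subintervals. Call these four polynomials $\mathrm{tot}$, $\mathrm{pre}$, $\mathrm{suf}$ and $\mathrm{sub}$. For the union of two adjacent intervals, numbered from left to right,
$$\begin{aligned}\mathrm{tot}&=\mathrm{tot}_1\mathrm{tot}_2,&\mathrm{pre}&=\mathrm{pre}_1+\mathrm{tot}_1\mathrm{pre}_2,\\ \mathrm{suf}&=\mathrm{suf}_1\mathrm{tot}_2+\mathrm{suf}_2,\qquad&\mathrm{sub}&=\mathrm{sub}_1+\mathrm{sub}_2+\mathrm{suf}_1\mathrm{pre}_2.\end{aligned}$$
These formulas give the four polynomials for all dyadic intervals with $O(n)$ gates, and for any other interval with $O(h)$ further gates. The inner sum in (12) is $\mathrm{sub}(u)$ for a cell $(u,u)$. For any other cell $(u,v)$ it is $\mathrm{suf}(u)\,\mathrm{tot}(g)\,\mathrm{pre}(v)$, where $g$ is the gap between $u$ and $v$, and $\mathrm{tot}(\emptyset)=1$. So (12) has an ordered circuit of size $O(nEh)$. By Lemma 2, the stakes cost $O(n^2Eh^2)$ operations over all rows and groups. Cash does not affect the stakes and need not be computed.

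*The coefficients.* Maintain two-dimensional prefix sums of $\log R_z$, so that $r$ of any completed rectangle is available in constant time. For each column, store the largest top boundary of a completed loud rectangle that has this column as its leftmost one. There are at most $nh$ pairs $(s,c)$ with $c<n$ in the chain of $s$. For each pair, after row $c$, we list the admissible cells and their values from step 3 in $O(nE)$ operations. (For $s=c$ there is one cell, with $G=1$.) Sorting then combines equal cells and gives the coefficients $\omega_\Gamma$.

There are $N$ models and $h^2$ pairs $(p,q)$, and $E=O(Lh^{10})$. The total cost is $Nn^2(\log Nn)^{O(1)}$. □

## 5 Lower Bounds

**Theorem 9** *Let $N\ge2$ and $n\ge4$.*

*(a) There are $N$ static models on an alphabet of size $N$ such that, for each $5\le k\le n^2$, every probability assignment has redundancy at least $\frac k8\log(2Nn^2/k)$ on some image.*

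*(b) There are $N$ adaptive models on an alphabet of size $N$ such that every raster-order assignment has, for some image, rectangle $T$ and model $j$,*
$$\rho_j(T)\ge\log N+3\log n-2\log\log(Nn)-O(1).$$

*(c) Suppose that the models are arbitrary position-dependent distributions on a binary alphabet. A deterministic algorithm that always reads fewer than $Nn^2/2$ of their predictions has worst-case redundancy $\Omega(n^2)$, even for $k=1$.*

**Proof.** (a) Let model $j$ predict the symbol $j$ with certainty, for $0\le j<N$. Put $m=\lfloor(k-1)/4\rfloor$, so that $k/8\le m\le k/4$. Isolating one pixel of a rectangle adds at most four tiles, and any tiling can be refined one tile at a time up to $n^2$ tiles. Hence every image with $m$ nonzero pixels has probability one under some $k$-rectangular tiling. There are $\binom{n^2}m(N-1)^m\ge(2Nn^2/k)^m$ such images. One of them receives probability at most $(2Nn^2/k)^{-m}$.

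(b) We may assume that $n$ is even, by ignoring the last row and column otherwise. Let $A$ be the upper left quadrant, and let $A'=\{(n/2+i,\,n+1-i):1\le i\le n/2\}$. All models predict with certainty. Model $0$ always predicts $0$. Model $j\ge1$ predicts $j$ on $A'$, and also at a pixel of $A$ if all earlier symbols are $0$. Elsewhere it predicts $0$.

Suppose that all regrets are at most $\rho$. On the all-zero image, comparison with model $0$ gives $\sum_z(1-P_z(0))\le\rho$. So there are $z_1\in A$ and $j\ge1$ with $P_{z_1}(j)\le4\rho/((N-1)n^2)$.

Next take the image whose only nonzero symbol is $j$ at $z_1$. Comparison with model $0$ on the lower half gives $z_2\in A'$ with $P_{z_2}(j)\le2\rho/n$.

Finally, put $j$ at both $z_1$ and $z_2$, and $0$ elsewhere. The rectangle with corners $z_1$ and $z_2$ contains no other point of $A'$, so model $j$ gives its contents probability one. Therefore
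$$\rho\ge\log\frac{(N-1)n^3}{8\rho^2},$$
which implies the claim.

(c) Answer every query with the uniform distribution, and choose each symbol to have probability at most $1/2$ under the algorithm. Some model is unread at more than half of the pixels. Let it predict those pixels with certainty. The regret against it on the whole image is at least $(n^2/2)\log2$. □

By part (a), the redundancy in Theorem 8 has optimal order for all $5\le k\le n^2$. The redundancy in Theorem 5 has optimal order for $5\le k\le n^{2-\varepsilon}$, with $\varepsilon>0$ fixed. Taking $N=2$ and $k=n$ in part (a) also shows that no bound $O(k\log(Nn/k))$ can hold for all $k$.

## 6 Discussion

Theorem 5 keeps the coefficient of $k\log N$ in (1), but has a larger coefficient of $k\log n$. Theorem 8 improves that coefficient, but the power of the logarithm in its running time is large. We do not know whether its regret bound can be attained with $O(Nn^2)$ operations. The coefficient $3$ is optimal for the regret on a single rectangle. We do not claim that it is optimal for the total over a tiling.

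Both constructions use the raster order, and their operation counts are totals over the image. For progressive transmission, either algorithm can be run on each refinement layer with the conditional distributions as models. This multiplies the redundancy bound by the number of layers, a factor that Lee's cubic-time progressive algorithm avoids.

## 7 Conclusions

Redundancy $O(k\log Nn)$ against all $k$-rectangular tilings can be achieved in one raster scan with $O(Nn^2)$ operations. For deterministic algorithms and general models, this number of operations is optimal. With an additional polylogarithmic factor, the redundancy falls to $k\log N+3k\log\min\{n,n^2/k\}+O(k)$, which has optimal worst-case order for $N\ge2$ and every $5\le k\le n^2$.
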